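# A Converse to the Distributive Law for Real-Valued Inference in Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributive law is sufficient for exact message passing on trees. This paper determines the sense in which it is necessary. We consider inference problems built from one expansion operation and any fixed number of nested marginalizations, with variables assigned to the marginalizations in any way. Each operation is a continuous commutative semigroup operation on an open real interval, and is either cancellative (like sum, product and log-sum-exp) or equal to min or max. The expansion is assumed to be onto. No distributivity is assumed.

We prove a dichotomy for these problems. Three explicit families reduce to belief propagation over the complex sum-product, min-sum or max-min semiring, with message sizes independent of the size of the tree. Every other problem is incompressible: already on a star with at most three states per variable, an exact protocol with continuous messages must exchange $n$ real numbers between $n$ of the factors and the rest, however many rounds it uses. In particular, marginal MAP is incompressible, and nested power sums of products admit bounded messages exactly when each exponent is a positive integer multiple of the preceding one.

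## 1. Introduction

Coding theory, statistical physics, signal processing and artificial intelligence each arrived at the same algorithm for computing on a tree: summarize one part of the model in a short message and pass it to the rest. The algebraic explanation is well known. If the operation that combines factors distributes over the operation that eliminates variables, then belief propagation (BP) is exact [Shenoy and Shafer 1990; Aji and McEliece 2000; Kschischang et al. 2001].

This explanation gives only a sufficient condition. Ravanbakhsh and Greiner [2014] define inference far more broadly, as an expansion followed by a sequence of marginalizations, each taken in its own commutative semigroup. They ask whether message passing extends to problems with several marginalizations. Using the Eckmann–Hilton argument, they conclude that distinct marginalizations cannot be interchanged, so the usual derivation of BP breaks down. That leaves open whether messages of some other kind could succeed. Hardness results for particular problems, such as marginal MAP [Park and Darwiche 2004], do not settle the question for general operations.

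Two other lines of work ask when short summaries exist. In statistics, Dynkin [1951] showed that, under regularity assumptions, a location family with a sufficient statistic of bounded dimension has an exponential polynomial as its log-density. Polynomials and exponentials reappear in the description of finite families of expectations that are closed under dynamic programming [Rowland et al. 2019; Marthe et al. 2023]. These are the closest precedents for our result in the case of one cancellative marginalization. In distributed computation, Abelson [1980] bounded the number of real numbers that two processors must exchange in a smooth protocol by the rank of a matrix of mixed derivatives.

We bring these perspectives to the algebra of inference. For continuous operations on an open interval that are cancellative or equal to min or max, with an expansion that is onto, we find all the problems that admit exact continuous messages of bounded dimension. The messages may have any content and may travel in both directions. Neither they nor the operations need be differentiable. The answer includes problems with no distributive law and problems with many different marginalizations. Yet each of them becomes ordinary BP, over one of three familiar semirings, after a bounded enlargement of the state spaces.

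Section 2 defines the problems and the model of communication. Section 3 states the classification and its consequences. Section 4 gives the reductions to BP, which are assembled from known devices. Section 5 proves the main new assertion, that nothing else is possible.

## 2. Inference and its messages

We follow the semigroup formulation of Ravanbakhsh and Greiner [2014]. Throughout, $\mathcal Y$ is a nonempty open real interval.

**Definition 2.1.** An operation $\circ:\mathcal Y\times\mathcal Y\to\mathcal Y$ is **regular** if it is continuous, associative and commutative, and is either

- **cancellative**: $a\circ c=b\circ c$ implies $a=b$; or
- **selective**: $a\circ b\in\{a,b\}$ for all $a,b$.

A selective regular operation is min or max, because the set $\{(a,b):a<b\}$ is connected. For a cancellative one, Aczél's theorem [Aczél 1966; Craigen and Páles 1989] gives a continuous strictly increasing function $\varphi:\mathcal Y\to\mathbb R$, unique up to a positive factor, such that
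$$\varphi(a\circ b)=\varphi(a)+\varphi(b).$$
We call $\varphi$ the **generator** of the operation.

**Example 2.2.** Sum, product and the power sums $(a^p+b^p)^{1/p}$, $p\ne0$, are regular on $(0,\infty)$. So are log-sum-exp on $\mathbb R$ and the noisy-or $a+b-ab$ on $(0,1)$.

**Definition 2.3.** A **signature** is a sequence $(\oplus_M,\dots,\oplus_1,\otimes)$ of regular operations on $\mathcal Y$, with $M\ge1$, whose expansion $\otimes$ is onto: $\mathcal Y\otimes\mathcal Y=\mathcal Y$.

A **shape** consists of a factor-graph that is a tree with at least one edge, a finite nonempty domain $\mathcal X_i$ for each variable, and a partition of the variables into **levels** $J_1,\dots,J_M$. Levels may be empty, in which case their operation is skipped. Given a table $f_I:\mathcal X_I\to\mathcal Y$ for each factor $I$, inference seeks the **integral**
$$q(\emptyset)=\mathop{{\bigoplus}_M}_{x_{J_M}}\cdots\mathop{{\bigoplus}_1}_{x_{J_1}}\ \bigotimes_I f_I(x_I).$$

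When $\otimes$ is cancellative, we use its generator as the coordinate on $\mathcal Y$ and call this the **additive coordinate**. Then $\otimes$ is $+$, and $\mathcal Y+\mathcal Y=\mathcal Y$ forces $\mathcal Y$ to be $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$.

Next we define message passing without prescribing what a message contains.

**Definition 2.4.** A **cut** at variable $i$ divides the factors into two nonempty sides that have only $i$ in common. A **protocol** across the cut exchanges real numbers $m_1,\dots,m_d$. Each $m_k$ is sent by a predetermined side and is a continuous function of that side's tables and of $m_1,\dots,m_{k-1}$. The protocol is **exact** if a designated side can recover $q(\emptyset)$, by an arbitrary function, from its own tables and $m_1,\dots,m_d$.

A protocol may depend on the entire shape, and local computation is free. Some condition such as continuity is needed, since otherwise one real number could encode all the tables. For sum-product inference, BP gives an exact protocol with $d=|\mathcal X_i|$: one side sends the product of its messages into $i$.

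We now describe the two possible outcomes. A **star** has a centre variable, a set of leaf variables, and one pairwise factor joining each leaf to the centre. In our stars the centre is binary and each leaf has at most three states. All leaves have the same level, which is at least that of the centre.

**Definition 2.5.** A signature is **incompressible** if, for every $n\ge1$, some star has a cut with $n$ factors on one side across which every exact protocol exchanges at least $n$ numbers.

Sending those $n$ tables in full takes at most $6n$ numbers, so this is the worst possible behaviour up to a constant.

For the other outcome we place states on edges, as in Forney [2001]. An **unfolding** of a shape is a tree obtained by replacing each variable node with a tree of one or more copies of it. Each edge of an unfolding belongs to one variable, and each cut corresponds to an edge of some unfolding. A **network** over a commutative semiring $R$ assigns a finite state set $S_e$ to each edge and an $R$-valued table $T_v$ to each node, indexed by the states of the incident edges. Its **value** is
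$$Z=\sum_{\sigma\in\prod_eS_e}\ \prod_vT_v(\sigma),$$
with sum and product taken in $R$.

**Definition 2.6.** A signature **reduces to BP over $R$** if there is a function $D$ such that every unfolding of every shape carries a network with these properties:

- an edge belonging to variable $i$ has at most $D(|\mathcal X_i|)$ states;
- the table at factor node $I$ is a continuous function of $f_I$ alone, and all other tables are constant;
- $q(\emptyset)$ is a function of $Z$.

We use three semirings: sum-product $(\mathbb C,+,\times)$, min-sum $(\mathbb R\cup\{\infty\},\min,+)$ and max-min $([0,1],\max,\min)$. Each has continuous operations and embeds topologically in $\mathbb R^2$. A reduction therefore gives an exact protocol across every cut at $i$, consisting of one BP message of at most $2D(|\mathcal X_i|)$ real numbers.

## 3. The three families

An **exponential polynomial** is a finite sum of terms $c\,t^ke^{\lambda t}$, with $c,\lambda\in\mathbb C$ and integers $k\ge0$. Equivalently, it is a solution of a nonzero homogeneous linear differential equation with constant coefficients.

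When $\otimes$ is cancellative, all generators are written in the additive coordinate. A marginalization is then called **affine** if it is cancellative with an affine generator, that is, if it has the form $a\oplus b=a+b+c$.

**Definition 3.1.** We distinguish three families of signatures.

- **Polynomial.** The expansion is cancellative. For some $0\le j<M$, the operations $\oplus_1,\dots,\oplus_j$ are affine and the others are cancellative, with generators $\varphi_{j+1},\dots,\varphi_M$. The function $\varphi_{j+1}$ is an exponential polynomial, and for $j<m<M$ there is a polynomial $P_m$ with $\varphi_{m+1}=P_m\circ\varphi_m$.
- **Tropical.** The expansion is cancellative. For some $0\le j\le M$, the operations $\oplus_1,\dots,\oplus_j$ are affine, and the others are all min or all max.
- **Lattice.** Every operation, including the expansion, is min or max.

**Theorem 3.2.** *Let $(\oplus_M,\dots,\oplus_1,\otimes)$ be a signature in the sense of Definition 2.3.*

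1. *If it is polynomial, tropical or lattice, then it reduces to BP over sum-product, min-sum or max-min, respectively.*
2. *Otherwise it is incompressible.*

Thus, if a signature admits exact protocols whose length is merely sublinear in the number of factors on the smaller side of a cut, then it already reduces to BP. The lower bound also applies to the familiar one-way message along a single edge.

**Corollary 3.3.** *Suppose a signature lies outside the three families. For every $n$ there is a star with $n$ leaves, together with one unary factor on its centre, with the following property. Every continuous message computed from the $n$ pairwise tables that determines the integral for all choices of the unary table has dimension at least $n$.*

*Proof.* Take the star of Definition 2.5, keep the side with $n$ factors, and replace the other side by a unary factor. Each assignment $y$ to the removed leaves turns the removed side into a unary table on the centre. The message determines the integral for each such table. The leaves are at the outermost occupied level, so marginalizing these integrals over $y$ gives the original integral. The message is therefore an exact protocol across the original cut. ∎

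**Example 3.4 (the inference hierarchy).** Ravanbakhsh and Greiner name problems by words in sum, prod, min and max, whose last token is the expansion. Take $\mathcal Y=(0,\infty)$ and assume consecutive marginalizations are distinct. With product as the expansion, sum has generator $e^t$. With sum as the expansion, product has generator $\log t$, which is not an exponential polynomial. The words that admit bounded messages are therefore exactly the following.

| Expansion | Words |
|---|---|
| prod | prod-prod; $w$-prod and $w$-prod-prod for $w\in\{\text{sum},\min,\max\}$ |
| sum | sum-sum; $w$-sum and $w$-sum-sum for $w\in\{\min,\max\}$ |
| min or max | all words in min and max |

In particular, max-sum-prod (marginal MAP), min-max-sum and sum-min are incompressible.

**Example 3.5 (power sums).** Let $\otimes$ be product and let $\oplus_m$ be the power sum with exponent $p_m\ne0$, as in the weighted elimination of Liu and Ihler [2011]. The generators are $\pm e^{p_mt}$. Bounded messages exist if and only if every ratio $p_{m+1}/p_m$ is a positive integer. For instance, with $p\neq0$,
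$$\sum_x\Big(\sum_y\prod_If_I\Big)^p$$
admits bounded messages exactly when $p$ is a positive integer, which is when $y$ can be replaced by $p$ replicas.

**Example 3.6 (no distributive law).** On $(0,\infty)$, addition does not distribute over $a\oplus b=\sqrt{a^2+b^2}$. The generator is $t^2$, so this signature nevertheless reduces to BP. In contrast, noisy-or with product as the expansion has generator $-\log(1-e^t)$ on $t<0$, and is incompressible.

## 4. Reduction to belief propagation

This section proves part 1 of Theorem 3.2. Its ingredients are known in special cases. Marginalizations that coincide with the expansion are treated by Abo Khamis et al. [2016]. Moments of additive functions are computed by expectation semirings [Li and Eisner 2009], and integer powers of marginals by replication [Doucet et al. 2002]. Alternating quantifiers on trees are handled by subset constructions [Chen 2004; Capelli and Mengel 2019].

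Fix an unfolding and distinguish one copy of each variable. Until $x_i$ has been marginalized, we allow the table at its distinguished copy to depend on $x_i$. Two constructions work over any commutative semiring.

- **Products of factors.** Give each edge belonging to $i$ the state set $\mathcal X_i$. At each copy of $i$, use the semiring's indicator that the incident states agree, and at the distinguished copy also require them to equal $x_i$. If factor node $I$ carries a table $g_I$, the value is the semiring product of the $g_I(x_I)$.
- **Marginalization.** To take the semiring sum over $x_i$, replace the table at the distinguished copy by its sum over $x_i$. The distributive law justifies this, and no state set grows.

### 4.1 Cancellative expansion

**Proposition 4.1.** *Tropical signatures reduce to min-sum BP, and polynomial signatures reduce to sum-product BP.*

*Proof.* We first remove the affine levels. Let $L=J_1\cup\dots\cup J_j$. Marginalizing over these levels gives
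$$E(x)=C+\sum_I\tilde f_I(x_{I\setminus L}),\qquad \tilde f_I=|\mathcal X_{L\setminus I}|\sum_{x_{I\cap L}}f_I(x_I),$$
where $C$ depends only on the signature and the shape. Absorb $C$ into one factor and give the variables in $L$ one-point domains. Each $\tilde f_I$ is a continuous function of $f_I$.

For a tropical signature, it remains to minimize $E$ or $-E$. The two constructions above do this over min-sum.

For a polynomial signature, call a function *representable* if it is the value of a sum-product network as above, with the number of states on each edge bounded in terms of the signature and the domain size of that edge's variable.

Constants are representable. The product of two representable functions is representable, by taking Cartesian products of state sets and multiplying tables. So is their sum. Take disjoint unions of state sets, and let a table vanish unless all its incident states come from the same network. Since the tree is connected, a nonzero term uses one network throughout.

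The function $e^{\lambda E}$ is a product of factors, so it is representable. To represent $E$, root the tree and add a bit to each edge state in the construction for products. For a node $v$, let $k_v$ be the bit on its parent edge minus the sum of the bits on its child edges, taking the parent bit of the root to be $1$. At copies of variables, also require $k_v=0$. At factor node $I$, use $1$ if $k_v=0$, use $\tilde f_I$ if $k_v=1$, and use $0$ otherwise. Since $\sum_vk_v=1$, each contributing term selects exactly one factor, and that choice determines all the bits. The value is $E$.

It follows that $\varphi_{j+1}(E)$ is representable. Let $q_m$ be the result of marginalizing the first $m$ levels. Then
$$\varphi_{j+1}(q_{j+1})=\sum_{x_{J_{j+1}}}\varphi_{j+1}(E),\qquad \varphi_{m+1}(q_{m+1})=\sum_{x_{J_{m+1}}}P_m\big(\varphi_m(q_m)\big).$$
Each level uses a fixed number of sums and products of networks, followed by marginalizations that leave the state sets unchanged. Hence $\varphi_M(q(\emptyset))$ is representable, and it determines $q(\emptyset)$. ∎

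### 4.2 Selective expansion

**Proposition 4.2.** *Lattice signatures reduce to max-min BP.*

*Proof.* Identify $\mathcal Y$ with $(0,1)$, choosing the orientation so that $\otimes=\min$. The expanded form is then the value of a max-min network.

We claim that a max-min network can be converted to a min-max network with the same value, in which each $S_e$ is replaced by its power set. Root the tree. For subsets $B_e\subseteq S_e$, define $T'_v(B)$ as the maximum of $T_v(\sigma)$ over local states with $\sigma_e\notin B_e$ on every child edge and $\sigma_e\in B_e$ on the parent edge. The parent condition is omitted at the root, and an empty maximum is $0$. The claim is that
$$\max_\sigma\min_vT_v(\sigma)=\min_B\max_vT'_v(B).\tag{1}$$

Fix $\tau\in[0,1]$ and suppose the left side is at most $\tau$. Let $B_e$ consist of the states of $e$ that cannot be extended to the subtree below $e$ with all its tables exceeding $\tau$. Then $T'_v(B)\le\tau$ at every node, so the right side is at most $\tau$.

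Conversely, suppose $T'_v(B)\le\tau$ for all $v$. If some $\sigma$ had $T_v(\sigma)>\tau$ for all $v$, induction from the leaves would give $\sigma_e\notin B_e$ on every edge. Then $T'_v(B)>\tau$ at the root, a contradiction. This proves (1).

The new table at $v$ is a continuous function of the old table at $v$ alone. By symmetry, the reverse conversion is also available. Now process the levels in order, using a max-min network for each max level and a min-max network for each min level, and finish with a max-min network. At most $M+1$ conversions occur, so the state sets are bounded as required. ∎

For bounded domains and arities, we may choose an unfolding of bounded degree. All the new tables then have bounded size, and BP evaluates the network with linearly many semiring operations.

## 5. The limits of continuous messages

We now prove part 2 of Theorem 3.2. The starting point combines the rectangle argument of communication complexity [Kushilevitz and Nisan 1997] with the Borsuk–Ulam theorem, which is used in a similar way in nonlinear approximation [DeVore et al. 1989]. That theorem says that a continuous map from the unit sphere $S^{n-1}\subset\mathbb R^n$ to $\mathbb R^d$, with $d<n$, takes the same value at some pair of antipodal points.

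**Lemma 5.1.** *Let the tables on the two sides of a cut depend continuously on $\xi\in S^{n-1}$ and $\xi'\in S^{n-1}$, respectively. Let $F(\xi,\xi')$ be a fixed real function of the resulting integral. If*
$$\Delta(\xi):=F(\xi,\xi)+F(-\xi,-\xi)-F(\xi,-\xi)-F(-\xi,\xi)$$
*is nonzero for every $\xi$, then every exact protocol exchanges at least $n$ numbers.*

*Proof.* The transcript on input $(\xi,\xi)$ is continuous in $\xi$. If it has fewer than $n$ entries, then for some $\xi$ the inputs $(\xi,\xi)$ and $(-\xi,-\xi)$ have the same transcript. By induction on the messages, $(\xi,-\xi)$ and $(-\xi,\xi)$ have that transcript too. On these four inputs the integral therefore depends only on the tables of the decoding side. This gives $\Delta(\xi)=0$. ∎

Our stars use at most two levels. Write $\oplus$ for the operation of the centre $z$ and $\boxplus$ for the operation of the leaves. The two levels may coincide. When these operations are cancellative, their generators are $\varphi$ and $\Phi$, respectively. The leaves on the two sides are $x$ and $y$.

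Until Section 5.4, the expansion is cancellative and we use the additive coordinate. The integral of a star is then
$$q(\emptyset)=\mathop{\boxplus}_{x,y}\big(E_0\oplus E_1\big),\qquad E_z=t_z+\sum_ka_k(z,x_k)+\sum_lb_l(z,y_l).\tag{2}$$

We may choose $t_0,t_1\in\mathcal Y$ and real perturbations $a_k,b_l$ freely, provided that the perturbations have absolute bounds whose sum is less than the distance from $t_0,t_1$ to the boundary of $\mathcal Y$. Indeed, we split $t_z$ into fixed summands, one per factor. If $\mathcal Y$ is a half-line, we give each summand the sign of $t_z$ and a magnitude exceeding that factor's bound. All table entries then lie in $\mathcal Y$. The perturbations below are always taken small enough for this.

### 5.1 Two analytic lemmas

The first lemma produces an invertible mixed Hessian, as in Abelson's bound, from independent three-state leaves. Its conclusion survives uniform approximation, which will let us treat operations that are merely continuous.

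For $x\in\{0,1,2\}^n$, let $\chi(x)\in\{0,1\}^n$ indicate the coordinates equal to $2$.

**Lemma 5.2.** *Let $K(a,b)$ be of class $C^{2n}$ near the origin, with*
$$\det\big(\partial_a^r\partial_b^sK(0,0)\big)_{r,s=1}^n\ne0.$$
*There are continuous maps $\theta,\eta:S^{n-1}\to\mathbb R^n$, with arbitrarily small values, for which*
$$F(\xi,\xi')=\sum_{x,y\in\{0,1,2\}^n}K\big(\theta(\xi)\cdot\chi(x),\ \eta(\xi')\cdot\chi(y)\big)$$
*has $\Delta>0$ on the sphere. The same maps work for every function sufficiently close to $K$ in the uniform norm.*

*Proof.* Put $w(x)=\sum_l l\,\chi_l(x)$, and define finitely supported measures
$$\mu_k=\sum_x\chi_k(x)\,\delta_{w(x)},\qquad 1\le k\le n.$$
We first show that their moments of orders $0,\dots,n-1$ form an invertible matrix. Their moment generating functions are
$$\int e^{uw}\,d\mu_k(w)=\gamma(ku)\prod_{l=1}^n(2+e^{lu}),\qquad \gamma(u)=\frac{e^u}{2+e^u}.$$

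No Taylor coefficient $\gamma_r$ of $\gamma$ at $0$ vanishes. To see this, put $v=e^u/2$. Then $\gamma^{(r)}=R_r(v)/(1+v)^{r+1}$, where
$$R_0=R_1=v,\qquad R_{r+1}=v\big((1+v)R_r'-(r+1)R_r\big).$$
For $r\ge1$, induction shows that $R_r$ is an integer polynomial of degree $r$ with leading coefficient $\pm1$. Hence $R_r(1/2)\ne0$ for all $r$.

The matrix $(\gamma_rk^r)$, with $1\le k\le n$ and $0\le r<n$, is thus a Vandermonde matrix with columns scaled by nonzero numbers. Multiplication by a power series with nonzero constant term acts invertibly on the first $n$ coefficients. So the moment matrix is invertible, and there are linear combinations $\nu_0,\dots,\nu_{n-1}$ of the $\mu_k$ with
$$\int w^p\,d\nu_r=r!\,\mathbf 1(p=r),\qquad 0\le p,r<n.$$

Let $G(\theta,\eta)=\sum_{x,y}K(\theta\cdot\chi(x),\eta\cdot\chi(y))$. At $\theta=\eta=\theta^0:=\varepsilon(1,2,\dots,n)$, its mixed Hessian $H$ has entries
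$$H_{kl}=\partial_{\theta_k}\partial_{\eta_l}G=\iint(\partial_a\partial_bK)(\varepsilon w,\varepsilon w')\,d\mu_k(w)\,d\mu_l(w').$$
Taylor expansion to total order $r+s$ gives, for $0\le r,s<n$,
$$\lim_{\varepsilon\to0}\ \varepsilon^{-r-s}\iint(\partial_a\partial_bK)(\varepsilon w,\varepsilon w')\,d\nu_r(w)\,d\nu_s(w')=\partial_a^{r+1}\partial_b^{s+1}K(0,0).$$
Here every other monomial $w^pw'^{p'}$ of total degree at most $r+s$ has $p<r$ or $p'<s$, and so integrates to zero. The limiting matrix is invertible. Therefore $H$ is invertible for all small $\varepsilon>0$.

Fix such an $\varepsilon$, and put $\theta(\xi)=\theta^0+\rho\xi$ and $\eta(\xi)=\theta^0+\rho H^{-1}\xi$. Writing $\Delta$ as a double integral of the mixed derivative of $G$, we obtain
$$\Delta(\xi)=4\rho^2\,\xi^{\mathsf T}HH^{-1}\xi+o(\rho^2)=4\rho^2+o(\rho^2),$$
uniformly on the sphere. Thus $\Delta\ge2\rho^2$ for small $\rho>0$. Finally, $\Delta(\xi)$ is a signed sum of $4\cdot9^n$ values of $K$, which proves the last assertion. ∎

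The second lemma is a classical fact about Wronskians. Write $W_n(g)=\det(g^{(r+s)})_{r,s=0}^{n-1}$.

**Lemma 5.3.** *If $g$ is of class $C^{2n-2}$ on an open interval $U$ and $W_n(g)\equiv0$, then $g$ satisfies on $U$ a nonzero homogeneous linear differential equation with constant coefficients, of order less than $n$.*

*Proof.* Let $r\ge0$ be least with $W_{r+1}(g)\equiv0$. If $r=0$, then $g=0$. Otherwise let $U'$ be a component of the set where $W_r(g)\ne0$. On $U'$ there are unique $C^1$ functions $c_0,\dots,c_{r-1}$ with
$$g^{(k+r)}=\sum_{s<r}c_s\,g^{(k+s)},\qquad 0\le k<r.$$
Since $W_{r+1}(g)=0$, this also holds for $k=r$. Differentiating equation $k$ and subtracting equation $k+1$ gives $\sum_sc_s'g^{(k+s)}=0$ for all $k<r$. Hence the $c_s$ are constant.

By Abel's identity, $W_r(g)=Ce^{c_{r-1}t}$ on $U'$, with $C\ne0$. This cannot tend to zero at an endpoint of $U'$ lying in $U$. Therefore $U'=U$. ∎

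### 5.2 Cancellative outer marginalization

**Proposition 5.4.** *Suppose $\boxplus$ is cancellative and, for some $c\in\mathcal Y$, the function $h(t)=\Phi(t\oplus c)$ is not an exponential polynomial. Then the signature is incompressible.*

*Proof.* There is a bounded open interval $U$, with closure in $\mathcal Y$, on which $h$ is not an exponential polynomial. Otherwise the identity theorem would make $h$ one on all of $\mathcal Y$. Fix $n$, and for small $\delta>0$ put
$$g_\delta(t)=\int_{[0,1]^{2n}}h\big(t+\delta(u_1+\dots+u_{2n})\big)\,du.$$
This function is $C^{2n}$ on $U$ and tends uniformly to $h$ there as $\delta\to0$.

Suppose $W_n(g_\delta'')\equiv0$ on $U$ for all small $\delta$. By Lemma 5.3, each $g_\delta$ satisfies a nonzero constant-coefficient equation of order at most $n+1$. Normalize the coefficient vectors to unit length and pass to a convergent subsequence as $\delta\to0$. Then $h$ satisfies the limiting equation in the sense of distributions. Every distributional solution of such an equation is an exponential polynomial, a contradiction.

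Hence there are arbitrarily small $\delta$ and points $t\in U$ such that $K(a,b)=g_\delta(t+a+b)$ satisfies the hypothesis of Lemma 5.2. Take the maps $\theta,\eta$ from that lemma.

We carry out the smoothing inside the model. Give each side $n$ three-state leaves. Give the second side additional binary leaves $y_{kl}$, for $1\le k\le2n$ and $1\le l\le L$. In (2), put
$$E_0=t+\theta(\xi)\cdot\chi(x)+\eta(\xi')\cdot\chi(y)+\delta\sum_{k,l}2^{-l}y_{kl},\qquad E_1=c.$$
The additional perturbations have total size below $2n\delta$, whatever $L$ is. Now $2^{-2nL}\Phi(q(\emptyset))$ is the function $F$ of Lemma 5.2, with $K$ replaced by
$$K_L(a,b)=2^{-2nL}\sum_{(y_{kl})}h\Big(t+a+b+\delta\sum_{k,l}2^{-l}y_{kl}\Big).$$
These Riemann sums converge uniformly to $K$ near the origin. For large $L$ we therefore have $\Delta>0$, and Lemma 5.1 applies. The first side has $n$ factors. ∎

**Corollary 5.5.** *In a signature with cancellative expansion that is not incompressible:*

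1. *every cancellative marginalization has an exponential polynomial as its generator;*
2. *no cancellative marginalization has a higher level than a selective one.*

*Proof.* For the first statement, put all variables at the same level. Then $h=\Phi+\Phi(c)$. For the second, if $\oplus$ is selective then $h$ is constant on one side of $c$ and strictly increasing on the other, so it is not analytic. ∎

To compare two cancellative levels, we use a theorem of Pólya [1926]: if $f,g$ are nonconstant entire functions and $f\circ g$ has finite order, then $g$ is a polynomial or $f$ has order zero. We also use two standard facts about order. An exponential polynomial has order one unless it is a polynomial. If $g$ is a polynomial of degree $k\geq1$, then the order of $f\circ g$ is $k$ times the order of $f$.

**Proposition 5.6.** *Suppose $\oplus$ and $\boxplus$ are cancellative and their generators are exponential polynomials. If $\varphi$ is not affine and $\Phi$ is not a polynomial in $\varphi$, then the signature is incompressible.*

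*Proof.* Let $\psi=\Phi\circ\varphi^{-1}$. The zeros of $\varphi'$ are isolated, and $t\mapsto t\oplus t$ is continuous and strictly increasing. So there is an open interval $U$ on which both $\varphi'(t)$ and $\varphi'(t\oplus t)$ are nonzero. Then $\psi$ is analytic on $V=2\varphi(U)$.

We claim that $\psi$ is not an exponential polynomial on $V$. Suppose it agrees there with an exponential polynomial $\tilde\psi$. By the identity theorem, $\Phi=\tilde\psi\circ\varphi$ as entire functions. By hypothesis $\tilde\psi$ is not a polynomial, so it has order one. Pólya's theorem shows that $\varphi$ is a polynomial, and its degree is at least two. Then $\Phi$ has order at least two, a contradiction.

Fix $n$. By Lemma 5.3 there is $t\in U$ with $W_n(\psi'')(2\varphi(t))\ne0$. Put
$$K(a,b)=\psi\big(\varphi(t+a)+\varphi(t+b)\big).$$
By the chain rule, its matrix of mixed derivatives at the origin is
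$$\big(\partial_a^r\partial_b^sK(0,0)\big)_{r,s=1}^n=\Lambda\,\big(\psi^{(r+s)}(2\varphi(t))\big)_{r,s=1}^n\,\Lambda^{\mathsf T},$$
where $\Lambda$ is lower triangular with diagonal entries $\varphi'(t)^r$. This matrix is invertible.

Take $\theta,\eta$ from Lemma 5.2, and in (2) put
$$E_0=t+\theta(\xi)\cdot\chi(x),\qquad E_1=t+\eta(\xi')\cdot\chi(y).$$
Then $\Phi(q(\emptyset))=F(\xi,\xi')$, and Lemma 5.1 applies. ∎

### 5.3 Selective outer marginalization

When the outer operation is min or max, the obstruction comes from ties between optimal assignments.

**Proposition 5.7.** *Suppose $\boxplus$ is selective. Suppose also that $\oplus$ is either the opposite selective operation, or cancellative with a non-affine exponential polynomial as its generator. Then the signature is incompressible.*

*Proof.* After reflecting $\mathcal Y$ if necessary, $\boxplus=\max$. Give each side $n$ binary leaves. We will choose the tables in (2) so that:

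$(*)$ *every maximizing pair $(x,y)$ has $x=y$, the pair $(0,0)$ is maximizing, and the vectors $x$ in maximizing pairs span $\mathbb R^n$.*

We first check that this is enough. Let $q_0$ be the maximum. Add $\rho\,\xi\cdot x-\rho\,\xi'\cdot y$ to both $E_0$ and $E_1$, and let $F(\xi,\xi')$ be the new integral. If $\xi'=\xi$, the maximizing pairs keep their values, and for small $\rho>0$ all other pairs remain worse. Thus $F(\xi,\xi)=F(-\xi,-\xi)=q_0$.

The pair $(0,0)$ shows that $F(\xi,-\xi)$ and $F(-\xi,\xi)$ are both at least $q_0$. Some maximizing $x$ has $\xi\cdot x\ne0$, and $(E_0+u)\oplus(E_1+u)$ is strictly increasing in $u$. So one of these two values exceeds $q_0$. Hence $\Delta<0$, and Lemma 5.1 applies.

It remains to obtain $(*)$. If $\oplus$ is cancellative, choose $t$ with $\varphi'(t)>0$ and $\varphi''(t)\ne0$. Otherwise choose any $t\in\mathcal Y$.

*Case 1: $\oplus=\min$, or $\varphi''(t)<0$.* Here $(t+u)\oplus(t-u)<t\oplus t$ for small $u\ne0$. With $\varepsilon>0$ small, put
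$$E_0=t+u,\qquad E_1=t-u,\qquad u=\varepsilon\sum_k2^k(x_k-y_k).$$
The maximizing pairs are exactly those with $x=y$.

*Case 2: $\varphi''(t)>0$.* On a small square around $(t,t)$, the function $K(a,b)=\varphi(a)+\varphi(b)$ is strictly convex and has positive partial derivatives. Its level curve through $(t,t)$ is locally the graph of a strictly concave decreasing function. Choose points $p_0,\dots,p_n$ on this curve, from left to right and close to $(t,t)$. The vectors $v_k=p_k-p_{k-1}$ have strictly decreasing slopes. Put
$$(E_0,E_1)=p_0+\sum_k\lambda_kv_k,\qquad \lambda_k=\tfrac12(x_k+y_k).$$
All these points lie in the rectangle with corners $p_0$ and $p_n$. Maximizing $E_0\oplus E_1$ means maximizing $K$ over them.

Let $p$ be a maximizer and let $g=\nabla K(p)$. Strict convexity gives $g\cdot(p'-p)<0$ for every other attainable point $p'$. Consequently $\lambda_k<1$ implies $g\cdot v_k<0$, and $\lambda_k>0$ implies $g\cdot v_k>0$. So $\lambda_k\in\{0,1\}$, with $\lambda_k=1$ exactly when $g\cdot v_k>0$.

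Since $g$ has positive coordinates and the slopes decrease, these indices form an initial segment. Thus $p$ is one of $p_0,\dots,p_n$, which all have the same value of $K$. The maximizing pairs are exactly $x=y=(1^k,0^{n-k})$ for $0\le k\le n$, and $(*)$ holds. ∎

### 5.4 Selective expansion

**Proposition 5.8.** *A signature with a selective expansion and a cancellative marginalization is incompressible.*

*Proof.* After reflection we may assume $\otimes=\min$. Put all variables at the cancellative level and use its generator as the coordinate. The problem is now sum-min.

Fix $c<\theta^0_1<\dots<\theta^0_n<b$ in $\mathcal Y$. For $\theta$ near $\theta^0$, give the first side $n$ binary leaves with tables $f_k(z,0)=b$ and $f_k(z,1)=\theta_k$. Give the second side the same tables with parameters $\eta$. For $c<w<b$, the number of assignments to the first side's leaves for which all its factors exceed $w$ is
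$$N_\theta(w)=2^{|\{k:\ \theta_k>w\}|}.$$
Writing each minimum as $c$ plus the integral of its threshold indicators, and summing over the centre as well, gives
$$q(\emptyset)=2\cdot4^nc+2\int_c^bN_\theta(w)N_\eta(w)\,dw.$$
Take $\theta=\theta^0+\rho\xi$ and $\eta=\theta^0+\rho\xi'$, with $\rho>0$ small enough to preserve the ordering. With $F=q(\emptyset)$,
$$\Delta(\xi)=2\int_c^b\big(N_{\theta^0+\rho\xi}(w)-N_{\theta^0-\rho\xi}(w)\big)^2\,dw>0,$$
because the two step functions have different sets of jumps. Lemma 5.1 applies. ∎

### 5.5 Completing the classification

*Proof of Theorem 3.2.* Part 1 is Propositions 4.1 and 4.2. For part 2, consider a signature that is not incompressible.

If the expansion is selective, Proposition 5.8 shows that every marginalization is selective. The signature is lattice.

Suppose the expansion is cancellative. Let $j$ be largest such that $\oplus_1,\dots,\oplus_j$ are affine. If $j=M$, the signature is tropical. Otherwise there are two cases.

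- *$\oplus_{j+1}$ is selective.* Every higher marginalization is selective by Corollary 5.5, and equals $\oplus_{j+1}$ by Proposition 5.7. The signature is tropical.
- *$\oplus_{j+1}$ is cancellative.* Its generator is a non-affine exponential polynomial by Corollary 5.5. Every higher marginalization is cancellative by Proposition 5.7, and its generator is also an exponential polynomial. Whenever $\varphi_m$ is non-affine and $m<M$, Proposition 5.6 gives $\varphi_{m+1}=P_m\circ\varphi_m$. Then $\varphi_{m+1}$ is non-affine too. Otherwise it would be injective on $\mathbb C$, which would make $\varphi_m$ an injective entire function and hence affine. By induction the signature is polynomial. ∎

## Conclusion

For regular operations on an open real interval, with an expansion that is onto, the classification answers three questions.

(**I**) *Is the distributive law necessary for message passing?* The given operations need not obey it. But whenever exact continuous messages of bounded dimension exist, the problem reduces to BP over sum-product, min-sum or max-min.

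(**II**) *Can message passing handle several marginalizations?* Beyond repeating one operation, it can in exactly three ways: the innermost marginalizations may copy the expansion up to a constant, each generator may be a polynomial in the preceding one, or all operations may be min and max.

(**III**) *Can longer messages or further rounds rescue the other problems?* No. In the worst case, sending the tables themselves is optimal up to a constant factor.

These lower bounds concern exact communication and use no complexity assumption. They do not bound running time: sum-min, for example, is solvable in polynomial time on trees by counting assignments above each threshold. Approximate messages, vector-valued operations, and operations such as truncated sums that are neither cancellative nor selective lie outside the classification.
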